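# Support Vector Hazards Machines Learn Risk Strata: A Universal Step Width for Hinge-Loss Risk Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

The support vector hazards machine (SVHM) learns a risk score from right-censored data by minimizing a hinge loss over risk sets. Its existing theory concerns the value of that loss and leaves open which function the score approaches. We answer this question for transformation models, including the Cox model, under independent censoring. For a generic distribution of the true risk index, the Gaussian-kernel score converges to an increasing staircase in that index, with finitely many steps. SVHM thus chooses a risk stratification, although no number of strata is supplied to it. Under a weak covariate effect there are exactly two strata, given by the sign of an expected martingale residual. Under a strong effect the strata have a universal width. In the Cox model, among subjects likely to fail before the study ends, all but boundedly many strata span a hazard ratio close to 4.50. This number does not depend on the baseline hazard or on the covariate and censoring distributions. Its logarithm $s$ solves $\int_0^s y(1+e^{-y})^{-1}dy=\pi^2/12$. Strata are wider among subjects whose events are rare, and we determine the total number of strata to first order.

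**Keywords:** support vector machine, survival analysis, risk stratification, hinge loss, transformation model

## 1. Introduction

Risk scores for time-to-event outcomes are often used to divide patients into groups. The analyst fits a score, treats it as a continuous measure of risk, and then chooses cut points. Wang, Chen and Zeng (2016), who introduced the support vector hazards machine (SVHM), proceed in this way in studies of Huntington's disease and heart failure. To interpret such an analysis, one needs to know what the score estimates and how finely it distinguishes one level of risk from another.

The theory of SVHM does not yet provide this. Wang et al. (2016) show that the best unrestricted function of time and covariates compares a subject's hazard with the average hazard of the risk set. The fitted rule, however, has the additive form $\alpha(t)+g(\mathbf x)$. For this rule they study the excess risk without identifying the optimal $g$. Xie, Zeng and Wang (2024) extend the method to time-dependent covariates, and their convergence rate also concerns the prediction loss.

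The closest work is on ranking with binary labels. Gao and Zhou (2015) show that the pairwise hinge loss is inconsistent for the area under the ROC curve. Uematsu and Lee (2017) show that this loss produces ties: they describe optimal scores with unit jumps on discrete spaces, and integer-valued scores with nearly minimal risk more generally. The discovery that a pairwise hinge loss leads to granular scores is theirs. For event times, Nowak-Vila, Elgui and Robin (2023) study which smooth losses are consistent for the concordance index. To our knowledge, no earlier work gives a law for the widths or the number of the steps, or shows that a fitted survival score converges to a step function.

In this work, we determine the limit of the SVHM score. Every minimizer of the profile risk is an average of optimal staircases in the true risk index. Generically there is only one such staircase, and the fitted score converges to it. Our main result is that the steps have an asymptotic width determined by the error distribution of the model alone. This width corresponds to a hazard ratio of 4.50 under proportional hazards and to an odds ratio of 8.50 under proportional odds. We also find the limit exactly for weak effects, and count the strata in the Cox model for every length of follow-up.

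## 2. Learning Risk Strata with SVHM

In this section, we first recall the SVHM criterion and state our conditions. We then introduce staircase scores and compare the criterion with the partial likelihood.

### 2.1 Review of SVHM and Introduction of the Model

We observe $n$ independent copies of $(Y,\Delta,\mathbf X)$, where $Y=T\wedge C$, $\Delta=I(T\le C)$, and $\mathbf X$ has compact support in $\mathbb R^d$. Suppose subject $i$ fails while $r$ subjects are at risk. The SVHM loss at that time is

$$\frac1r\sum_k\big\{[1-\alpha-g(\mathbf X_i)]_++[1+\alpha+g(\mathbf X_k)]_+\big\},$$

summed over the other subjects at risk. Each summand is at least $[2-g(\mathbf X_i)+g(\mathbf X_k)]_+$, with equality for all $k$ when $\alpha=1-g(\mathbf X_i)$. Hence, as in Section 2.4 of Wang et al. (2016), the fitted score $\widehat g$ minimizes $\mathcal{PR}_n(g)+\lambda_n\|g\|^2_{\mathcal H_n}$. Here, up to a constant,

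$$\mathcal{PR}_n(g)=\frac1n\sum_{i=1}^n\Delta_i\frac{\sum_kI(Y_k\ge Y_i)[2-g(\mathbf X_i)+g(\mathbf X_k)]_+}{\sum_kI(Y_k\ge Y_i)},\tag{1}$$

and $\mathcal H_n$ is the reproducing kernel Hilbert space of $\exp(-\|\mathbf x-\mathbf x'\|^2/\sigma_n)$.

We assume the transformation model

$$\psi(T)=-\eta+\xi,\qquad \eta=\beta z(\mathbf X).$$

The function $\psi$ is an unknown increasing bijection from $(0,\infty)$ to $\mathbb R$, and $z$ is an unknown measurable function with values in $[0,1]$. The risk index $\eta$ ranges over $[0,\beta]$, so $\beta>0$ measures the strength of the effect. Since (1) uses only the order of the times, we replace $T$ and $C$ by $\psi(T)$ and $\psi(C)$. The following conditions hold throughout.

**(C1)** The error $\xi$ is independent of $\mathbf X$. Its hazard function $h_0$ is positive, continuous and strictly increasing on $\mathbb R$. Both $\xi$ and $h_0(\xi+1)$ have moments of all orders.

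**(C2)** The variable $z(\mathbf X)$ has density $p(z)\propto z^{a_0}(1-z)^{a_1}e^{\varphi(z)}$, where $a_0,a_1\ge0$ and $\varphi$ is continuous on $[0,1]$.

**(C3)** The censoring time is independent of $(T,\mathbf X)$. For a finite study end $\tau$, we have $C\le\tau$ and $P(C=\tau)\ge c_0>0$.

Condition (C1) covers the proportional odds and log-normal models. It also covers the Cox (1972) model, where $h_0(t)=e^t$ and $\eta$ is the log relative hazard. Condition (C2) allows the density to vanish at the ends of its range.

Write $f_0,F_0,S_0$ for the density, distribution function and survival function of $\xi$, and $p_\beta$ for the density of $\eta$. Let $G(t)=P(C\ge t)$ and $\bar S(t)=ES_0(t+\eta)$. With primes denoting independent copies, the population version of (1) is

$$\mathcal{PR}(g)=E\big\{w(\eta,\eta')[2-g(\mathbf X)+g(\mathbf X')]_+\big\},\qquad w(u,v)=\int f_0(t+u)S_0(t+v)\frac{G(t)}{\bar S(t)}\,dt.\tag{2}$$

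We take (2) as the definition of the profile risk. The weight $w$ is continuous and positive on $[0,\beta]^2$. We identify scores that agree almost surely.

### 2.2 Staircase Scores

A partition $\Theta:0=\theta_0<\theta_1<\dots<\theta_N=\beta$ defines the *staircase*

$$g_\Theta=2\sum_{k=1}^{N-1}I(\eta>\theta_k).$$

Its *cut points* are $\theta_1,\dots,\theta_{N-1}$. Its *strata* are the intervals $(\theta_{k-1},\theta_k]$, with *widths* $\theta_k-\theta_{k-1}$. A staircase is *optimal* if it minimizes $\mathcal{PR}$ over all measurable scores.

For sets $A,B$ of covariate values, let $W(A,B)=E\{w(\eta,\eta')I(\mathbf X\in A,\mathbf X'\in B)\}$. An interval stands for the set on which $\eta$ lies in that interval. The identity $[2-y+y']_+=\int I(y\le r)I(y'>r-2)\,dr$ gives

$$\mathcal{PR}(g)=\int W(\{g\le r\},\{g>r-2\})\,dr.\tag{3}$$

In particular,

$$\mathcal{PR}(g_\Theta)=2\sum_{k=1}^NH(\theta_{k-1},\theta_k),\qquad H(\theta,\theta')=W([0,\theta'],(\theta,\beta]).\tag{4}$$

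Even a stratum of zero width has a positive cost $H(\theta,\theta)$ when $0<\theta<\beta$. The hinge loss therefore contains its own penalty on the number of strata.

### 2.3 Connection with the Partial Likelihood

Wang et al. (2016) observe that (1) resembles the Cox partial likelihood. Under the Cox model, the population partial likelihood is optimized by $\eta$ itself, and kernel estimators based on it recover $\eta$ (Underwood et al., 2025). The weights in (2) also determine differences in $\eta$, because $w(u,v)/w(v,u)=e^{u-v}$ in that model. The results below describe how much of this information the minimizer of the hinge loss retains.

## 3. Theoretical Properties

In this section, we first identify the optimal scores and prove that SVHM converges to them. We then determine the number and widths of the strata. The proofs are in Appendix B.

### 3.1 Optimal Risk Scores and the Limit of SVHM

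Let $\mathcal M$ be the set of minimizers of $\mathcal{PR}$ over all measurable scores.

**Theorem 3.1** *(a) An optimal staircase exists. Up to additive constants, $\mathcal M$ consists exactly of the mixtures of optimal staircases. In particular, every minimizer is a nondecreasing function of $\eta$.*

*(b) Fix $h_0,\beta,G,a_0,a_1$. For every $\varphi$ in a dense $G_\delta$ subset of $C[0,1]$, the optimal staircase is unique, so it is the only minimizer up to an additive constant.*

**Theorem 3.2** *Suppose that $\sigma_n$ is bounded, $\lambda_n\sigma_n^{-d/2}\to0$ and $n\lambda_n\to\infty$. Then*

$$\inf_{g\in\mathcal M}\|\widehat g-g\|_{L_1(P)}\to0\quad\text{in probability.}$$

*When the optimal staircase $g_\Theta$ is unique, $\widehat g-\int\widehat g\,dP$ converges to $g_\Theta-\int g_\Theta\,dP$ in the same sense.*

The proof of Theorem 3.1 uses a rearrangement inequality for risk sets, followed by rounding at a random level. The latter is a standard device in convex relaxation (see, for example, Chan et al., 2006). Obtaining generic uniqueness by perturbation is in the spirit of Mañé (1996). The step specific to SVHM is that the derivative of the risk with respect to the covariate density has kinks exactly at the cut points.

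### 3.2 Number and Width of the Strata

Let $\bar h(t)=Ef_0(t+\eta)/\bar S(t)$ be the average hazard of the risk set, and define

$$R(u)=\int P(Y\ge t\mid\eta=u)\{h_0(t+u)-\bar h(t)\}\,dt.$$

This is the conditional mean of the martingale residual from a model without covariates.

**Theorem 3.3** *Every optimal staircase has at least two strata. If $h_0,p,G$ are fixed and $\beta$ is sufficiently small, the minimizer of $\mathcal{PR}$ is unique up to a constant, has exactly two strata, and equals $\operatorname{sign}R(\eta)$.*

The unrestricted rule of Wang et al. (2016) takes the sign of the hazard difference at each time. For weak effects, the additive rule integrates that difference over follow-up and then takes the sign.

For stronger effects, put $D=\xi-\xi'$ and let $s_*>0$ be the unique solution of

$$\int_0^{s_*}y\,P(D\le y)\,dy=\tfrac12\operatorname{Var}(\xi).\tag{5}$$

Let $b=\min\{\beta,\max(0,-\tau)\}$. Subjects with $\eta>b$ fail before $\tau$ with probability above $F_0(0)$, and subjects with $\eta<b$ do so with smaller probability.

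**Theorem 3.4** *For each $\epsilon>0$ there is a constant $M_\epsilon$, depending only on $\epsilon,h_0,p,c_0$, with the following property. Take any $\beta>0$, any censoring distribution satisfying (C3), and any optimal staircase. Among the strata that meet $(b,\beta]$, all but at most $M_\epsilon$ satisfy*

$$|\theta_k-\theta_{k-1}-s_*|\le\epsilon,$$

*and the exceptions cover a part of $(b,\beta]$ of length at most $M_\epsilon$. Consequently, a subinterval of $(b,\beta]$ of length $\ell$ contains $(1+o(1))\ell/s_*$ cut points, uniformly as $\ell\to\infty$.*

The constant arises as follows. Away from boundedly many exceptional locations, a stratum of width $s$ costs approximately a local factor times $\Psi(s)=\frac12E(s-D)_+^2$. The covariate density, the censoring and the size of the risk set enter only through that factor. The width $s_*$ minimizes the cost per unit length, $\Psi(s)/s$.

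A different law holds below $b$.

**Theorem 3.5** *Assume the Cox model, and fix $p$ and $c_0$. As $b\to\infty$, every stratum of an optimal staircase that meets $[2b/\log^2b,\ b-2b/\log^2b]$ has width $\log b+O(\log\log b)$. As $\beta\to\infty$, the total number of strata is*

$$N=(1+o(1))\left\{\frac{\beta-b}{s_*}+\frac b{\log(2+b)}\right\}.$$

*Both statements are uniform over the remaining parameters and over optimal staircases.*

**Remark 1.** Since $1/2<P(D\le y)<1$ for $y>0$, equation (5) gives $\operatorname{sd}(\xi)<s_*<\sqrt2\operatorname{sd}(\xi)$. The limiting width always exceeds one standard deviation of the error.

**Remark 2.** The same constant governs the ranking support vector machine that weights all comparable pairs equally (Evers and Messow, 2008). After rescaling its margin, its risk is (2) with $G^2$ in place of $G/\bar S$. Theorems 3.1(a) and 3.4 hold for it with the following changes to the proofs. In Lemma A.1, multiply $q$ by the nonincreasing function $G\bar S$. In Steps 1 and 2 for Theorem 3.4, replace $\bar S$ and $\Pi$ by 1 and $G$ by $G^2$.

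## 4. Numeric Examples

Table 1 gives numerical solutions of (5) for three standard models.

| Model | $P(D\le y)$ | $s_*$ | Contrast between the ends of a stratum |
|---|---|---|---|
| Cox | $1/(1+e^{-y})$ | 1.505 | hazard ratio 4.50 |
| Proportional odds | $e^y(e^y-1-y)/(e^y-1)^2$ | 2.140 | odds ratio 8.50 |
| Log-normal, unit variance | $\Phi(y/\sqrt2)$ | 1.188 | ratio of median times 3.28 |

Table 1: Limiting width of the SVHM strata.

Consider a Cox model whose largest and smallest hazards have ratio $\rho=e^\beta$, with $\rho$ large. With long follow-up ($b=0$), there are about $0.664\log\rho$ strata. Over long ranges, one unit of score then corresponds to $s_*/2\approx0.752$ units of log hazard. With short follow-up ($b=\beta$), there are only about $\log\rho/\log\log\rho$ strata.

## 5. Concluding Remarks

We have shown that the generic limit of the kernel SVHM score is a correctly ordered, finite risk stratification, and we have determined its resolution. More data do not refine this limit. For a strong Cox effect, subjects whose hazards differ fourfold can have the same limiting score, and a percentile cut will typically fall inside a stratum.

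Our results have several limits. Convergence in $L_1$ does not determine how $\widehat g$ orders subjects within a stratum at finite $n$, and the penalty may preserve useful information there. We have not shown that the exceptional set in Theorem 3.1(b) is empty, although the results of Section 3.2 do not require this. The constant $M_\epsilon$ comes from a compactness argument and is not explicit. Finally, the theorems do not cover linear kernels or covariate-dependent censoring.

## Appendix A. Auxiliary Lemmas

In this appendix, $c$ denotes a positive constant that may depend on the whole distribution. For a set $A$, let $A^-$ and $A^+$ be the initial and final subintervals of $[0,\beta]$ with probability $P(A)$.

**Lemma A.1** *For all measurable $A,B$,*

$$W(A,B)\ge W(A^-,B^+)+cP(B)P(A\triangle A^-)^2.$$

**Proof** Since $w(u,v)$ decreases in $v$, we have $W(A,B)\ge W(A,B^+)$. Write $B^+=(a,\beta]$ and set

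$$q_a(t)=G(t)P(\eta>a\mid T>t),\qquad V_a(u)=Eq_a(\xi-u).$$

Then $W(A,B^+)=E\{I_AV_a(\eta)\}$.

Because $h_0$ increases, $S_0(t+v)/S_0(t+a)$ decreases in $t$ for $v>a$ and increases in $t$ for $v<a$. Hence $q_a$ is nonincreasing. It vanishes after $\tau$, and $q_a(\tau)\ge c_0S_0(\tau+\beta)P(B)$. For $0\le u<u'\le\beta$, it follows that

$$V_a(u')-V_a(u)\ge q_a(\tau)\{F_0(\tau+u')-F_0(\tau+u)\}\ge cP(B)(u'-u).$$

Write $A^-=[0,u_0]$. Since $A$ and $A^-$ have equal probability,

$$W(A,B^+)-W(A^-,B^+)=E\{I_{A\triangle A^-}|V_a(\eta)-V_a(u_0)|\}\ge cP(B)E\{I_{A\triangle A^-}|\eta-u_0|\}.$$

The last expectation is at least $P(A\triangle A^-)^2/(4\sup p_\beta)$. ∎

**Lemma A.2** *Every sequence with $\mathcal{PR}(g_j)\to\inf\mathcal{PR}$ has a subsequence that, after centering, converges in $L_1(P)$ to a minimizer that is a nondecreasing function of $\eta$.*

**Proof** We have $\mathcal{PR}(g)\ge\frac12(\min w)E|g(\mathbf X)-g(\mathbf X')|$. We may therefore assume that the $g_j$ have mean zero and are bounded in $L_1$.

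Let $g_j^\uparrow$ be the nondecreasing function of $\eta$ with the same distribution as $g_j$, and put

$$\delta_j(r)=P(\{g_j\le r\}\triangle\{g_j^\uparrow\le r\}).$$

Since $\delta_j(r)\le2P(g_j>r-2)$, equation (3) and Lemma A.1 give

$$\mathcal{PR}(g_j)\ge\mathcal{PR}(g_j^\uparrow)+c\int\delta_j(r)^3dr.$$

Thus $g_j^\uparrow$ is also a minimizing sequence, and $\int\delta_j^3\to0$.

Monotone functions bounded in $L_1(P)$ are uniformly bounded on compact subsets of $(0,\beta)$. By Helly's theorem, a subsequence of $g_j^\uparrow$ converges almost surely to a nondecreasing $g$. By Fatou's lemma, $g$ is a minimizer. After truncation at $\pm K$, the $L_1$ distance between $g_j$ and $g_j^\uparrow$ is $\int_{-K}^K\delta_j$, which tends to zero. Both sequences are tight, so $g_j\to g$ in probability along the subsequence.

The nonnegative integrands in (2) now converge in probability, and their means converge to the mean of the limit. They are therefore uniformly integrable. Hence so are $|g_j(\mathbf X)-g_j(\mathbf X')|$ and $g_j(\mathbf X)=E\{g_j(\mathbf X)-g_j(\mathbf X')\mid\mathbf X\}$. This gives convergence in $L_1$. ∎

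For a closed interval $J\subset[0,\beta]$, let $\kappa_J=\min_{J^2}w/\max_{J^2}w$. Write $\kappa=\kappa_{[0,\beta]}$.

**Lemma A.3** *A minimizer that is nondecreasing in $\eta$ and takes values in $2\mathbb Z$ is a staircase plus a constant. Every optimal staircase has the following properties.*

*(i) Any two adjacent strata have total probability at least $\kappa$. An interval $J$ contains at most $2+2/\kappa_J$ cut points.*

*(ii) If $0\le u<\theta<u'\le\beta$ and $(u,u')$ contains no cut point, then $W((\theta,u'],(u,\theta])\le H(\theta,\theta)$.*

*(iii) At each cut point,*

$$\int_{\theta_{k-1}}^\beta w(\theta_k,v)p_\beta(v)\,dv=\int_0^{\theta_{k+1}}w(u,\theta_k)p_\beta(u)\,du.$$

**Proof** Let $I_k=\{g=2k\}$ and $L_k=\{g\le2k\}$. Subtracting 2 from $g$ on $L_k^c$ changes the risk by $2\{W(I_{k+1},I_k)-W(L_k,L_k^c)\}$, which must be nonnegative.

Suppose that $J$ contains $I_k\cup I_{k+1}$, and that $J\cap L_k$ and $J\setminus L_k$ have positive probability. Then

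$$\kappa_JP(J\cap L_k)P(J\setminus L_k)\le P(I_k)P(I_{k+1}).$$

Since $I_k\subset J\cap L_k$ and $I_{k+1}\subset J\setminus L_k$, we obtain $P(I_k)\ge\kappa_JP(J\cap L_k)$ and $P(I_{k+1})\ge\kappa_JP(J\setminus L_k)$. Both levels are therefore occupied, and

$$P(I_k)+P(I_{k+1})\ge\kappa_JP(J).\tag{A.1}$$

Taking $J=[0,\beta]$ shows that no level is skipped and that at most $2/\kappa$ indices have $0<P(L_k)<1$. Thus $g$ is a staircase plus a constant. For general $J$, inequality (A.1) applies at every cut point in $J$ except possibly the first and the last. The left sides sum to at most $2P(J)$, which proves (i).

By (4), inserting a cut point $\theta$ into the stratum $(\theta_{k-1},\theta_k]$ changes the risk by

$$2\{H(\theta,\theta)-W((\theta,\theta_k],(\theta_{k-1},\theta])\}.$$

This must be nonnegative, which proves (ii). Differentiating (4) in $\theta_k$ and dividing by $p_\beta(\theta_k)>0$ proves (iii). ∎

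## Appendix B. Proof of Theorems

**Proof (Theorem 3.1)**

(a) Lemma A.2 gives a minimizer. Applied to a constant sequence, it shows that every minimizer $g$ is nondecreasing in $\eta$.

For $y\in[0,1)$, put $g_y=2\lceil g/2-y\rceil$, so that $\int_0^1g_y\,dy=g$. The difference $g_y(\mathbf x)-g_y(\mathbf x')$ is $g(\mathbf x)-g(\mathbf x')$ rounded up or down to an even integer. The loss is affine between consecutive even integers, so

$$\int_0^1\mathcal{PR}(g_y)\,dy=\mathcal{PR}(g).$$

Hence almost every $g_y$ is a minimizer, and by Lemma A.3 it is an optimal staircase plus a constant. Conversely, mixtures of minimizers are minimizers by convexity.

(b) Replace the law of $\eta$, both in (2) and in $\bar S$, by the unnormalized measure

$$\mu(du)=(u/\beta)^{a_0}(1-u/\beta)^{a_1}e^{\varphi(u/\beta)}du.$$

This multiplies the risk by a positive constant. Denote the result by $Q(\varphi,g)$, regarding $g$ as a function of $\eta$. Let $D_i(\varphi,g)$ be the derivative of $s\mapsto Q(\varphi+sz^i,g)$ at zero, for $i=0,1,\dots$. For bounded $g$, differentiation under the integral gives $D_i(\varphi,g)=\int(y/\beta)^i\ell_g(y)\mu(dy)$, where

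$$\begin{aligned}\ell_g(y)={}&\int[2-g(y)+g(v)]_+w(y,v)\mu(dv)+\int[2-g(u)+g(y)]_+w(u,y)\mu(du)\\&-\int\zeta_g(t)S_0(t+y)\,dt.\end{aligned}$$

The last term comes from differentiating $1/\bar S$. Its weight $\zeta_g$ is integrable and vanishes for $t>\tau$.

First, we show that the numbers $D_i(\varphi,g_\Theta)$ determine $\Theta$. The density $f_0$ is continuous and bounded on $(-\infty,\tau+\beta]$. Hence the last term of $\ell_g$ is $C^1$, and $w(u,y)$ has a continuous, strictly negative derivative in $y$. In the notation of Lemma A.1,

$$\int_{v>a}w(y,v)\mu(dv)=V_a(y)=\int F_0(t+y)\,d(-q_a)(t)$$

is $C^1$ and nondecreasing. Thus, on each stratum, $\ell_{g_\Theta}$ agrees with a $C^1$ function on $[0,\beta]$. On crossing $\theta_k$, that function changes by

$$2\Big\{\int_{u\le\theta_{k+1}}w(u,y)\mu(du)-V_{\theta_{k-1}}(y)\Big\},$$

whose derivative is strictly negative. The cut points are therefore exactly the points where the one-sided limits of $\ell'_{g_\Theta}$ differ. By the Weierstrass theorem, the $D_i$ determine $\ell_{g_\Theta}$ almost everywhere, so they determine $\Theta$.

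Second, let $E_{ij}$ be the set of $\varphi$ having two optimal staircases whose values of $D_i$ differ by at least $1/j$. By the first step, uniqueness fails exactly on $\bigcup_{i,j}E_{ij}$. By Lemma A.3(i), the number of optimal cut points is locally bounded in $\varphi$. Hence, if $\varphi_n\to\varphi$, optimal staircases for $\varphi_n$ have subsequences converging boundedly almost everywhere. Both $Q$ and $D_i$ are jointly continuous under these limits. The limits are minimizers for $\varphi$, and by Lemma A.3 they are staircases plus constants. So $E_{ij}$ is closed.

Finally, for $|s|<1$, the function $s\mapsto\min_gQ(\varphi+sz^i,g)$ is a minimum over staircases with boundedly many steps. The functions being minimized have uniformly bounded second derivatives in $s$. Their minimum is thus a concave function plus a quadratic, and is differentiable outside a countable set. At a point of differentiability, every optimal staircase has $D_i$ equal to this derivative. So $E_{ij}$ has empty interior, and Baire's theorem completes the proof. ∎

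**Proof (Theorem 3.2)**

Since $\mathcal{PR}_n(0)\le2$, the score $\widehat g$ lies in the ball of radius $B_n=(2/\lambda_n)^{1/2}$ in $\mathcal H_n$. Functions in this ball are bounded by $B_n$.

Let $y(t)=P(Y\ge t)$, which is bounded away from zero for $t\le\tau$. In (1), replace the denominator by $ny(Y_i)$ and remove the terms $k=i$. By the Dvoretzky–Kiefer–Wolfowitz inequality, the error is $O_p\{(1+B_n)/\sqrt n\}$ uniformly on the ball. Up to a factor $1-1/n$, what remains is a U-statistic with mean $\mathcal{PR}(g)$. Its kernel is a bounded weight times $[2-g(\mathbf X_i)+g(\mathbf X_k)]_+$.

The expected supremum of a centered U-process is at most that of the corresponding average over $\lfloor n/2\rfloor$ independent pairs (Clémençon et al., 2008, Lemma A.1). Symmetrization and contraction bound the latter by $O\{(1+B_n)/\sqrt n\}$. Since $n\lambda_n\to\infty$, we conclude that $|\mathcal{PR}_n-\mathcal{PR}|=o_p(1)$ uniformly on the ball.

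Fix $\sigma\ge\sup\sigma_n$, and let $\mathcal H$ be the Gaussian space with this bandwidth. It is dense in $L_1(P)$, and $\|g\|_{\mathcal H_n}^2\le(\sigma/\sigma_n)^{d/2}\|g\|^2_{\mathcal H}$ (Steinwart and Christmann, 2008, Theorem 4.63 and Proposition 4.46). Each fixed $g\in\mathcal H$ thus satisfies $\lambda_n\|g\|_{\mathcal H_n}^2\to0$, so $\mathcal{PR}(\widehat g)\le\mathcal{PR}(g)+o_p(1)$.

Because $\mathcal{PR}$ is Lipschitz in $L_1$, it follows that $\mathcal{PR}(\widehat g)\to\min\mathcal{PR}$ in probability. By Lemma A.2, for each $\epsilon>0$, every score with sufficiently small excess risk is within $\epsilon$ of $\mathcal M$ in $L_1$. ∎

**Proof (Theorem 3.3)**

We have $R(u)=E\{w(u,\eta)-w(\eta,u)\}$, so $ER(\eta)=0$. Also,

$$R'(u)=Ef_0(C+u)+\int G(t)\bar h(t)f_0(t+u)\,dt\in[c_0f_0(\tau+u),\,2h_0(\tau+\beta)].$$

The inequality $[2-y]_+\ge2-y$ gives

$$\mathcal{PR}(0)-\mathcal{PR}(g)\le E\{g(\mathbf X)R(\eta)\},\tag{B.1}$$

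with equality for staircases having at most two strata. Among these, the unique best one cuts at the zero of $R$. It improves on a constant score by $E|R(\eta)|>0$, which proves the first claim.

Let $\beta\to0$. The bounds on $R'$ give $\max|R|=O(\beta)$ and

$$E|R(\eta)|\ge\tfrac12E|R(\eta)-R(\eta')|\ge c\beta,$$

with $c>0$ independent of $\beta$. Moreover, $w$ converges uniformly to $\int f_0G>0$, so $\kappa\to1$. Once $\kappa>1/2$, Lemma A.3(i) excludes four or more strata.

If there are three strata, each outer one has probability at most $1-\kappa$. Applying (B.1) to $g_\Theta-2$ bounds the improvement by $4(1-\kappa)\max|R|=o(\beta)$, so this staircase is not optimal. Theorem 3.1(a) now gives the result. ∎

**Proof (Theorem 3.4)**

Assume $b<\beta$, so that $-\theta\le\tau$ for all $\theta\in[b,\beta]$. From here on, the constants implied by $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $h_0,p,c_0$.

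Let $\Pi(u)=P(\eta\le u)$. By (C2), $\Pi(u)\asymp(u/\beta)^{a_0+1}$ on $[0,\beta]$, and $p_\beta(u)\le m\Pi(u)/u$ for some $m\ge a_0+a_1$ depending only on $p$. Integrating the latter bound gives

$$\Pi(ru)\le r^m\Pi(u)\qquad(r\ge1,\ u>0).\tag{B.2}$$

Condition (C2) also gives

$$p_\beta(\theta+y)/p_\beta(\theta)\lesssim(1+|y|)^m\qquad(1\le\theta\le\beta-1),\tag{B.3}$$

and for fixed $y$ this ratio tends to 1 when $\theta$ and $\beta-\theta$ tend to infinity. Finally,

$$\bar S(t)=E\Pi(\xi-t),\qquad \bar S(t)\ge\Pi(v)S_0(t+v)\quad(v>0).\tag{B.4}$$

*Step 1: each interval $J\subset[b,\beta]$ of length at most 1 contains boundedly many cut points.*

Let $\theta$ be the left endpoint of $J$. By Lemma A.3(i), it suffices to show that $w\asymp1/\Pi(1+\theta)$ on $J^2$.

For the lower bound, restrict the integral in (2) to $t\in[-\theta-1,-\theta]$. There $G(t)\ge c_0$, and both $t+u$ and $t+v$ lie in $[-1,1]$. By (B.2) and (B.4),

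$$\bar S(t)\le\bar S(-\theta-1)\le\Pi(1+\theta)E(1+|\xi|)^m.\tag{B.5}$$

For the upper bound, first let $v\ge1$. Then (B.4) and (B.2) give $w(u,v)\le1/\Pi(v)\le2^m/\Pi(1+\theta)$. If instead $v<1$, then $\theta<1$. Taking $y=1/\{1+h_0(t+1)\}$, we get

$$\bar S(t)\ge\Pi(y)S_0(t+y)\ge e^{-1}y^m\Pi(1)S_0(t).$$

Since $u,v\ge0$, this gives $w(u,v)\le eE\{1+h_0(\xi+1)\}^m/\Pi(1)\lesssim1/\Pi(1+\theta)$.

*Step 2: the local limit of the weights.*

For a positive integer $M$, call $\theta$ *$M$-regular* if

$$b+M\le\theta\le\beta-M\quad\text{and}\quad G(-\theta-M)-G(-\theta+M)\le1/M.$$

Consider any sequence of triples $(\beta,G,\theta)$ in which $\theta$ is $M$-regular and $M\to\infty$. Put $\gamma=\Pi(\theta)/\{G(-\theta)p_\beta(\theta)^2\}$ and

$$\omega(x,y)=\gamma\,w(\theta+x,\theta+y)\,p_\beta(\theta+x)\,p_\beta(\theta+y),$$

with $\omega=0$ outside the support. We claim that for every $K>0$,

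$$\omega(x,y)\to P(D<x-y)\quad\text{in }L_1(\{x\le K,\ y\ge-K\}).\tag{B.6}$$

For pointwise convergence, write

$$\frac{\Pi(\theta)}{G(-\theta)}w(\theta+x,\theta+y)=\int f_0(t+x)S_0(t+y)\frac{G(t-\theta)}{G(-\theta)}\frac{\Pi(\theta)}{\bar S(t-\theta)}\,dt.$$

The first ratio tends to 1 by regularity and $G(-\theta)\ge c_0$. By (B.2), $\Pi(\theta+r)/\Pi(\theta)$ tends to 1 for fixed $r$ and is at most $(1+|r|)^m$. Hence the second ratio tends to 1 by (B.4) and dominated convergence. The integrand is at most $f_0(t+x)\Pi(\theta)/\{c_0\Pi(\theta+y)\}$, again by (B.4). So the integral tends to

$$\int f_0(t+x)S_0(t+y)\,dt=P(D<x-y).$$

The density ratios in $\omega$ tend to 1, which gives pointwise convergence.

For domination, let $0\le u\le v$ with $v>0$, and put $r=v-u\le v$. By (B.4),

$$\Pi(v/2)w(u,v)\le E\frac{S_0(\xi+r)}{S_0(\xi+r-v/2)}\le E\frac{S_0(\xi+r)}{S_0(\xi+r/2)}\le\chi(r),$$

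where $\chi(r)=F_0(-r/2)+e^{-h_0(0)r/2}$. The last inequality follows by treating $\xi<-r/2$ and $\xi\ge-r/2$ separately. If $u>v$, the left side is at most $1\le\chi(0)$.

On the quadrant in (B.6), we have $|x|+|y|\le4K+(y-x)_+$. Also, $\Pi(\theta)\le4^m\Pi((\theta+y)/2)$ once $\theta\ge2K$. Together with (B.3), these bounds give

$$\omega(x,y)\lesssim\{1+4K+(y-x)_+\}^{2m}\chi((y-x)_+).$$

By (C1), $\chi$ decays faster than every power, so the right side is integrable on the quadrant. This proves (B.6). In particular, uniformly for bounded $x,x'$,

$$\gamma H(\theta+x,\theta+x')\to\Psi(x'-x),\qquad\Psi(s)=\tfrac12E(s-D)_+^2.\tag{B.7}$$

We have $\Psi''(s)=P(D\le s)>0$ and $\Psi(0)=\operatorname{Var}(\xi)/2$. Therefore

$$s\Psi'(s)-\Psi(s)=\int_0^syP(D\le y)\,dy-\tfrac12\operatorname{Var}(\xi),$$

and $s_*$ is the unique minimizer of $\Psi(s)/s$ on $(0,\infty)$.

*Step 3: along any such sequence, the width of the stratum containing $\theta$ tends to $s_*$.*

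We compare finite segments of the partition, as is done for ground states of one-dimensional chains (Aubry and Le Daeron, 1983).

Fix $L>0$ with $L^2/2>\Psi(0)$. By (B.6), uniformly for $u$ within any fixed distance of $\theta$,

$$\gamma W((u,u+L],(u-L,u])\ge L^2/2-o(1),\qquad\gamma H(u,u)\to\Psi(0).$$

By Lemma A.3(ii), every such interval $(u-L,u+L)$ eventually contains a cut point.

Let $t_0<t_1<\cdots$ be consecutive cut points, with $\theta\in(t_0,t_1]$. For each fixed $k$, the difference $t_k-\theta$ is eventually defined and bounded. From any subsequence we can thus extract a further one along which $t_k-\theta\to x_k$ for every $k$.

Fix positive integers $r,r'$. Replace the $r$ strata between $t_0$ and $t_r$ by $r'$ strata of equal width. The other terms of (4) do not change, so optimality and (B.7) give

$$\sum_{k=1}^r\Psi(x_k-x_{k-1})\le r'\,\Psi\Big(\frac{x_r-x_0}{r'}\Big).$$

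With $r'=r$, strict convexity forces all the gaps to have a common value $s$. Thus $r\Psi(s)\le r'\Psi(rs/r')$ for all $r,r'$. Taking $r=2$ and $r'=1$ excludes $s=0$. It follows that $\Psi(s)/s\le\Psi(s')/s'$ for every positive rational multiple $s'$ of $s$. By continuity, $s=s_*$.

*Step 4: counting the exceptions.*

By Step 3, for each $\epsilon$ there is an $M$ such that every stratum containing an $M$-regular point has width within $\epsilon$ of $s_*$. Otherwise, counterexamples with $M\to\infty$ would form a sequence contradicting that step.

Suppose an interval $[i,i+1]$, with $i$ an integer, contains a point violating the condition on $G$. Then

$$G(-i-1-M)-G(-i+M)>1/M.$$

These differences sum over all $i$ to at most $2M+1$. Hence the nonregular points of $[b,\beta]$ are covered by at most $2M+M(2M+1)$ subintervals of length at most 1.

These subintervals cover the part of each exceptional stratum that lies in $(b,\beta]$, which bounds the total length. They also contain the right endpoint of each such stratum, which is a cut point or $\beta$. Step 1 therefore bounds the number of exceptional strata. The asymptotic count follows by letting $\ell\to\infty$ and then $\epsilon\to0$. ∎

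**Proof (Theorem 3.5)**

Here $S_0(t)=\exp(-e^t)$ and $f_0(t)=e^tS_0(t)$. Suppose $b>0$. If $t\le\tau$ and $u\le b$, then $t+u\le0$. With $A=\int e^tG(t)/\bar S(t)\,dt$, it follows that

$$e^{-2}Ae^u\le w(u,v)\le Ae^u\qquad(u,v\in[0,b]).\tag{B.8}$$

By Lemma A.3(i), each subinterval of $[0,b]$ of length at most 1 contains at most $2+2e^3$ cut points.

Now let $b$ be large. We have $\bar S(\tau-1)\lesssim\Pi(b)$. This is trivial if $b=\beta$, and follows from (B.5) and (B.2) if $b=-\tau$. Therefore $A\gtrsim e^\tau/\Pi(b)$.

Put $\delta=1/\log^2b$, $\nu=\Pi(b)/b$ and $J=[\delta b,(1-\delta)b]$. By (C2), $p_\beta\lesssim\nu$ on $[0,b]$ and $p_\beta\gtrsim\delta^m\nu$ on $J$.

First, we bound the widths from above. Suppose $(x,x+s)\subset J$ contains no cut point, with $s\ge2$. Since $Ew(u,\eta)\le F_0(\tau+u)\le e^{\tau+u}$, we have $H(x+1,x+1)\lesssim\nu e^{\tau+x}$. Lemma A.3(ii) and (B.8) give

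$$Ae^{x+s}\delta^{2m}\nu^2\lesssim W((x+1,x+s],(x,x+1])\lesssim\nu e^{\tau+x}.$$

Thus $e^s\lesssim b\delta^{-2m}$, that is, $s\le\log b+O(\log\log b)$.

Second, we bound the widths from below. By the upper bound, a stratum $(\theta_k,\theta_{k+1}]$ meeting $[2\delta b,(1-2\delta)b]$ lies in $J$ when $b$ is large. In Lemma A.3(iii), restrict the left integral to $[(1-2\delta)b,(1-\delta)b]$. Then (B.8) gives

$$Ae^{\theta_k}\delta^{m+1}\nu b\lesssim A\nu e^{\theta_{k+1}}.$$

Hence $\theta_{k+1}-\theta_k\ge\log b-O(\log\log b)$, which proves the first statement.

The rest of $[0,b]$ contains $O(b/\log^2b)$ cut points. So $[0,b]$ contains $(1+o(1))b/\log b$ cut points as $b\to\infty$, and boundedly many when $b$ is bounded. Adding the count from Theorem 3.4 gives the formula for $N$. ∎

## References

S. Aubry and P. Y. Le Daeron. The discrete Frenkel-Kontorova model and its extensions I. *Physica D*, 8:381–422, 1983.

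T. F. Chan, S. Esedoglu, and M. Nikolova. Algorithms for finding global minimizers of image segmentation and denoising models. *SIAM Journal on Applied Mathematics*, 66(5):1632–1648, 2006.

S. Clémençon, G. Lugosi, and N. Vayatis. Ranking and empirical minimization of U-statistics. *The Annals of Statistics*, 36(2):844–874, 2008.

D. R. Cox. Regression models and life-tables. *Journal of the Royal Statistical Society: Series B*, 34:187–220, 1972.

L. Evers and C.-M. Messow. Sparse kernel methods for high-dimensional survival data. *Bioinformatics*, 24(14):1632–1638, 2008.

W. Gao and Z.-H. Zhou. On the consistency of AUC pairwise optimization. In *International Joint Conference on Artificial Intelligence*, 2015.

R. Mañé. Generic properties and problems of minimizing measures of Lagrangian systems. *Nonlinearity*, 9:273–310, 1996.

A. Nowak-Vila, K. Elgui, and G. Robin. A statistical learning take on the concordance index for survival analysis. In *International Conference on Artificial Intelligence and Statistics*, 2023. arXiv:2302.12059.

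I. Steinwart and A. Christmann. *Support Vector Machines*. Springer, New York, 2008.

K. Uematsu and Y. Lee. On theoretically optimal ranking functions in bipartite ranking. *Journal of the American Statistical Association*, 112(519):1311–1322, 2017.

W. G. Underwood, H. W. J. Reeve, O. Y. Feng, S. A. Lambert, B. Mukherjee, and R. J. Samworth. Upgrading survival models with CARE. arXiv:2506.23870, 2025.

Y. Wang, T. Chen, and D. Zeng. Support vector hazards machine: A counting process framework for learning risk scores for censored outcomes. *Journal of Machine Learning Research*, 17(167):1–37, 2016.

W. Xie, D. Zeng, and Y. Wang. Support vector machine for dynamic survival prediction with time-dependent covariates. *The Annals of Applied Statistics*, 18(3):2166–2186, 2024.
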